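# Learning Mixed Multinomial Logit Models from the Market Shares of a Fixed Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected market shares on one menu do not determine the types in a mixed multinomial logit (MMNL) model, so learning algorithms with guarantees rely on person-level records or on many menus. We show that neither is needed when the shares come from a *fixed population*: the same $N$ decision makers choose among $M$ items in every period, independently and with unchanging preferences. The fluctuations of the shares then identify every type. We determine how many periods it takes to learn them.

Chapter 2 treats one menu. For every fixed $K\ge2$, all $N\ge 2K-1$ and small $\epsilon,\delta$, learning all populations of at most $K$ types to Wasserstein error $\epsilon$ with confidence $1-\delta$ takes

$$\Theta\left(\frac{M}{\epsilon^4}+\frac{N^{2K-3}}{\epsilon^{4K-2}}\log\frac1\delta\right)$$

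periods. No separation, rank or minimum-weight condition is used, and the algorithm runs in polynomial time for fixed $K$.

Chapter 3 measures the value of further menus. For one product sold at $J\le 2K-2$ given prices, with a known common price coefficient, the exponent of $N$ falls to exactly $\lceil(2K-1)/J\rceil-2$. For many products, changing a single product removes the dependence on $N$ and makes the cost polynomial in $K$, provided the types are quantitatively linearly independent on the other products and react differently to the change.

# Chapter 1. Introduction

Under a multinomial logit (MNL) model, a decision maker with utilities $v_1,\dots,v_M$ picks item $j$ with probability

$$q_j=\frac{\exp(v_j)}{\sum_{l=1}^M\exp(v_l)}.$$

An MMNL model lets the logit vector $q$ vary over $K$ types. Pricing and segmentation depend on the types themselves, while a seller often records only total sales.

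The thesis of Hu [2022] is organized around this gap and offers two ways to close it.

- *Many menus.* A grid search learns the model from population-level data on many slates. It assumes identifiability, and its sample size is a polynomial of unknown degree.
- *Person-level data.* A Frank-Wolfe method is supplied with candidate types built from individual choice histories. The histories are brought in because fitting market shares recovers only the average logit vector.

Our starting point is a detail of the second approach. In Hu [2022, Section 3.1.2], the market shares of every period are generated by the *same* $N$ people. Their distribution therefore contains more than its mean. If everyone buys with probability $1/2$, sales fluctuate. If half of the people always buy and the rest never do, sales are constant. We work out exactly how much can be learned from this effect.

## 1.1 MMNL Formulation

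The items are $[M]$, possibly including an outside option. We allow one free utility per item, so any positive probability vector is a logit vector. Our upper bounds also allow zero entries, and they apply in particular to logit vectors generated by item attributes.

A *population* is a list $p_1,\dots,p_N$ of logit vectors, taken up to order. We identify it with its mixing distribution

$$\mu=\frac1N\sum_{i=1}^N\delta_{p_i}=\sum_k\alpha_k\delta_{q_k},$$

where the distinct vectors $q_k$ are the *types*. Error is measured by the Wasserstein distance $W$ with cost $\|q-q'\|_1$.

A *menu* is a nonzero vector $w\in\mathbb R_{\ge0}^M$, under which $q$ becomes $q^w_j=w_jq_j/\langle w,q\rangle$. Vectors with entries in $\{0,1\}$ are slates. Positive vectors describe price changes with a known common price coefficient. The base menu is $w=\mathbf 1$.

**Assumption 1.1 (Fixed population).** The same $N$ decision makers are present in periods $t=1,\dots,T$. Given the past and the current menu, they choose independently, each according to their own logit vector under that menu. The learner observes only the vector $Y^t\in\mathbb Z_{\ge 0}^M$ of counts.

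This assumption is in force throughout. It excludes demand shocks common to all decision makers. It also matters that the people stay the same: if they were redrawn independently from $\mu$ in each period, the counts would be multinomial and would reveal only the average logit vector.

## 1.2 Literature Review

Most theory for population-level data uses expected shares across many menus. This includes the econometric work following Berry et al. [1995], such as Dunker et al. [2022], and the results on two-type mixtures of Chierichetti et al. [2018] and Tang [2020]. Jagabathula et al. [2020] fit expected shares by the Frank-Wolfe method. Scheid et al. [2026] study what expected shares on finitely many menus leave undetermined.

In marketing, Bodapati and Gupta [2004] ask whether latent classes can be recovered from store-level data. They obtain consistency under assumptions, and find very slow convergence in simulations. Musalem et al. [2009] give Bayesian methods for aggregate data, including data from a fixed panel. We know of no minimax rates in this literature.

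Under Assumption 1.1, $Y^t$ has a Poisson multinomial distribution. Such distributions can be learned in total variation from a number of samples independent of $N$ [Daskalakis et al., 2015], but this does not recover their parameters. For $M=2$ and unrestricted types, Diakonikolas et al. [2016] prove that parameter estimation needs $2^{\Omega(1/\epsilon)}$ samples. Fotakis et al. [2017] use Newton's identities to give an upper bound exponential in $N$. These are the closest earlier results, and neither gives the complexity for $K$ types.

For ordinary mixtures, the exponent $4K-2$ is due to Heinrich and Kahn [2018] and Wu and Yang [2020]. Doss et al. [2023] find the additional term proportional to dimension over $\epsilon^4$ for Gaussian mixtures, and we follow their plan of reducing the dimension and then matching moments. Rabani et al. [2014], Li et al. [2015] and Fan and Li [2023] learn mixtures from person-level records. The new feature here is that every observation adds up all $N$ people.

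**Table 1.1: Methods for learning MMNL models**

| Method | Data assumption | Model assumption | Theoretical properties |
|---|---|---|---|
| Jagabathula et al. [2020] | shares | general | convergence of fitted shares |
| Hu [2022], Chapter 2 | shares on many slates | identifiability | polynomial of unknown degree |
| Hu [2022], Chapter 3 | person-level records | separated types | parameter convergence |
| Theorem 2.1 | fixed population, one menu | at most $K$ types | optimal rate for fixed $K$ |
| Theorem 3.1 | fixed population, $J$ prices | one product, known price coefficient | optimal rate for fixed $K$ and prices |
| Theorem 3.2 | fixed population, two menus | rank and gap conditions | polynomial in $K$, free of $N$ |

## 1.3 Overview

One principle drives the results: a moment of $\mu$ of order $r\ge2$ costs about $N^{r-2}$ periods. Chapter 2 proves the upper and lower bounds behind this principle and applies them to one menu, where $K$ types require moments of order $2K-1$. Chapter 3 shows how additional menus lower the required order. Chapter 4 summarizes and gives two use cases.

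# Chapter 2. Polynomial Learnability from One Menu

## 2.1 Problem Formulation

Fix $K\ge2$, put $\rho=2K-1$, and assume $N\ge\rho$, $M\ge2$ and $0<\delta\le1/8$. Let $T^*$ be the least number of periods on the base menu for which some estimator $\hat\mu$ satisfies

$$\mathbb P\big(W(\hat\mu,\mu)\le\epsilon\big)\ge1-\delta$$

for every population with at most $K$ types.

In this chapter $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Running times count arithmetic operations.

### 2.1.1 Identifiability

Identifiability is elementary and needs no bound on the number of types.

**Proposition 2.1.** *The distribution of the counts on the base menu determines the population.*

*Proof.* By independence, $\mathbb E\prod_jx_j^{Y_j}=\prod_{i=1}^N\langle p_i,x\rangle$. Unique factorization determines the linear factors up to order and scale. The condition $\langle p_i,\mathbf 1\rangle=1$ fixes the scale. ∎

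## 2.2 Mathematical and Statistical Tools

### 2.2.1 Moments from Counts

Write

$$g=\int q\,d\mu,\qquad A=\int qq^\top d\mu,\qquad \|E\|_\square=\max_{f,f'\in\{\pm1\}^M}f^\top Ef'.$$

The last quantity is the operator norm from $\ell_\infty$ to $\ell_1$. It dominates the spectral norm.

**Lemma 2.1 (Second moments).** *For any population and $0<\eta\le1$, one can compute $\hat g$ and a symmetric $\hat A$ such that $\|\hat g-g\|_1\le\eta$ and $\|\hat A-A\|_\square\le\eta$ with probability at least $1-\delta$. This takes $O((M+\log(1/\delta))/\eta^2)$ periods, with an absolute constant.*

*Proof.* Use $2n$ periods. Let $\hat g$ be the average of $Y^t/N$, and set

$$D_t=\frac{Y^{2t-1}-Y^{2t}}{\sqrt{2N}},\qquad \hat A=\operatorname{diag}(\hat g)-\frac1n\sum_{t=1}^nD_tD_t^\top .$$

By independence,

$$\mathbb E\,D_tD_t^\top=\frac1N\operatorname{Cov}(Y)=\operatorname{diag}(g)-A. \tag{2.1}$$

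For a sign vector $f$, the variable $\langle f,D_t\rangle$ is a sum of $N$ independent centered terms bounded by $\sqrt{2/N}$. It is therefore sub-Gaussian, and $\langle f,D_t\rangle\langle f',D_t\rangle$ is subexponential, with absolute constants.

By Bernstein's inequality, the average of these products deviates from its mean by more than $\eta/2$ with probability at most $2e^{-\Omega(n\eta^2)}$. Hoeffding's inequality gives the same bound for $\langle f,\hat g-g\rangle$. Take a union bound over all $f,f'$, and note that $\|\operatorname{diag}(\hat g-g)\|_\square=\|\hat g-g\|_1$. ∎

**Lemma 2.2 (Higher moments).** *Let $f\in[-1,1]^M$, $r\ge2$ and $0<\xi\le1$. From $O_r(N^{r-2}\xi^{-2}\log(1/\delta))$ periods one can estimate all the moments $\int\langle f,q\rangle^l d\mu$, $l\le r$, within $\xi$, with probability at least $1-\delta$.*

*Proof.* Let $m$ be the average of $\langle f,Y^t\rangle/N$ over $\lceil\log(4/\delta)\rceil$ pilot periods. By Hoeffding's inequality, $|m-\langle f,g\rangle|\le2/\sqrt N$ with probability at least $1-\delta/2$. Condition on such a pilot. Put $\phi=(f-m\mathbf 1)/2\in[-1,1]^M$ and $\theta_i=\langle\phi,p_i\rangle$, so that $|\sum_i\theta_i|\le\sqrt N$.

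In a later period, let $X_i$ be the unobserved choice of person $i$. The polynomial

$$\Phi(z)=\prod_{j=1}^M\Big(1+\frac{z\phi_j}{\sqrt N}\Big)^{Y_j}=\prod_{i=1}^N\Big(1+\frac{z\phi_{X_i}}{\sqrt N}\Big)$$

is computable from the counts. Its mean is $\prod_i(1+z\theta_i/\sqrt N)=:\sum_la_lz^l$. For complex $z$ with $|z|=1$,

$$\mathbb E|\Phi(z)|^2\le\prod_i\Big(1+\frac{2\theta_i\operatorname{Re}z}{\sqrt N}+\frac1N\Big)\le e^3 .$$

By Parseval's identity, each coefficient of $\Phi$ has second moment at most $e^3$. Hence $|a_l|\le e^{3/2}$. For $\xi'\le1$, medians of means over $O(\xi'^{-2}\log(r/\delta))$ periods estimate $a_1,\dots,a_r$ within $\xi'$, with probability at least $1-\delta/2$.

Newton's identities express $N^{-l/2}\sum_i\theta_i^l$ as a polynomial in $a_1,\dots,a_l$ whose coefficients depend only on $l$. We thus obtain $N^{-1}\sum_i\theta_i^l$ within $O_r(N^{r/2-1}\xi')$ for all $l\le r$. Finally, expand $\langle f,p_i\rangle^l=(m+2\theta_i)^l$ and take $\xi'$ to be a small multiple of $\xi N^{1-r/2}$. ∎

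### 2.2.2 From Moments to Types

The next lemma is the interpolation argument of Wu and Yang [2020], stated for signed measures. We write $\|\sigma\|$ for the total variation of $\sigma$.

**Lemma 2.3 (Moment comparison).** *Let $\sigma$ be a signed measure on $[-1,1]$ with at most $2K$ atoms. Suppose $|\int x^ld\sigma|\le\xi$ for $0\le l\le\rho$.*

*(a) For smooth $\psi$, $\ |\int\psi\,d\sigma|\le C\xi\max_{0\le l\le\rho}\|\psi^{(l)}\|_\infty$.*

*(b) If $\psi$ is $1$-Lipschitz and $|\psi|\le1$, then $|\int\psi\,d\sigma|\le(C+\|\sigma\|)\,\xi^{1/\rho}$.*

*Proof.* For (a), replace $\psi$ by its interpolating polynomial at the atoms, which has degree at most $\rho$. Its coefficients in Newton form are divided differences, bounded by $\|\psi^{(l)}\|_\infty/l!$. So its ordinary coefficients are at most $C\max_l\|\psi^{(l)}\|_\infty$.

For (b), we may assume $0<\xi\le1$. Mollify $\psi$ at scale $\tau=\xi^{1/\rho}$. This changes it by at most $\tau$ and bounds its derivatives of order at most $\rho$ by $C\tau^{1-\rho}$. Now apply (a). ∎

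To reduce the dimension we use Gaussian elimination with nearly complete pivoting, analyzed in the standard way (compare Harbrecht et al. [2012]). Pivots are supplied by a theorem of Alon and Naor [2006]: for an absolute constant $C_0$, a deterministic polynomial-time algorithm finds sign vectors $f,f'$ with $f^\top Ef'\ge\|E\|_\square/C_0$.

**Lemma 2.4 (Dimension reduction).** *Suppose $\mu$ has at most $K$ types and $\|\hat A-A\|_\square\le\eta$. From $\hat A$ one can compute, in polynomial time, two $M\times n$ matrices $F$ and $B$ with $n\le K$ such that $|F_{js}|\le1$, the columns of $B$ have $\ell_1$ norm at most $C$, and*

$$\int\|q-BF^\top q\|_1\,d\mu\le C\sqrt\eta .$$

*Proof.* Set $E_1=\hat A$. For $s=1,\dots,K+1$, find sign vectors with $\beta_s=f_s^\top E_sf_s'\ge\|E_s\|_\square/C_0$. Stop if $\beta_s=0$. Otherwise put

$$b_s=\frac{E_sf_s'}{\beta_s},\qquad b_s'=\frac{E_s^\top f_s}{\beta_s},\qquad E_{s+1}=E_s-\beta_sb_sb_s'^\top=(I-b_sf_s^\top)E_s .$$

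Both $b_s$ and $b_s'$ have $\ell_1$ norm at most $C_0$. By induction, $f_a^\top E_s=0$ and $E_sf_a'=0$ for $a<s$.

We claim that $\min_s\beta_s\le C\eta$. This is clear if the process stops early. Otherwise the matrix $H=(f_a^\top\hat Af'_b)_{a,b\le K+1}$ factors as

$$H=L\operatorname{diag}(\beta)L'^\top,\qquad L_{as}=f_a^\top b_s,\quad L'_{as}=f_a'^\top b'_s .$$

The matrices $L$ and $L'$ are unit triangular with entries bounded by $C_0$, so their inverses have norm at most $C$. Also, $H$ is entrywise within $\eta$ of $(f_a^\top Af_b')$, which is singular because $A$ has rank at most $K$. Hence $c\min_s\beta_s\le\sigma_{\min}(H)\le(K+1)\eta$, proving the claim.

Let $\beta_{n+1}$ be the smallest pivot, and put $R=(I-b_nf_n^\top)\cdots(I-b_1f_1^\top)$. Then $\|R\|_{1\to1}\le C$ and $\|R\hat A\|_\square=\|E_{n+1}\|_\square\le C\eta$. Therefore $\|RAR^\top\|_\square\le C\eta$.

Testing this matrix on a sign vector of $Rq_k$ gives $\alpha_k\|Rq_k\|_1^2\le C\eta$. Thus $\sum_k\alpha_k\|Rq_k\|_1\le C\sqrt\eta$. By telescoping, $I-R=BF^\top$, where $F$ has columns $f_s$ and $B$ has columns $(I-b_nf_n^\top)\cdots(I-b_{s+1}f_{s+1}^\top)b_s$. ∎

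### 2.2.3 Populations That Are Hard to Distinguish

Lower bounds for mixtures use pairs of distributions with matching moments. Here all weights must be multiples of $1/N$. The next lemma shows that this restriction costs nothing. For polynomial moments, the case $N=\rho$ gives a Chebyshev construction of the kind used by Diakonikolas et al. [2016], and the general case is related to the extremal polynomial pairs of Zannier [1995].

**Lemma 2.5 (Twin populations).** *Let $\mathcal U$ be a $(\rho-1)$-dimensional space of continuous functions on $[-h,h]$ whose nonzero members have at most $\rho-2$ zeros. For every $N\ge\rho$ there are $\theta,\theta'\in[-h,h]^N$, each with $K$ distinct entries, such that*

$$\sum_i\psi(\theta_i)=\sum_i\psi(\theta'_i)\quad\text{whenever the derivative of }\psi\text{ lies in }\mathcal U,$$

*and whose empirical distributions are at Wasserstein distance at least $h/\rho$.*

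*Proof.* We first show that a nonzero step function $S$ orthogonal to $\mathcal U$ changes sign at least $\rho-1$ times. Otherwise, split $[-h,h]$ into $\rho-1$ intervals $I_j$, on each of which $S$ has one sign and is not almost everywhere zero. If $\int_{I_j}|S|u=0$ for every $j$, then $u$ has a zero inside each $I_j$, so $u=0$. These $\rho-1$ functionals on $\mathcal U$ are therefore independent. But orthogonality says that a signed sum of them vanishes, a contradiction.

Call $a\in(0,\infty)^\rho$ *feasible* if there are nodes $-h=x_0<\dots<x_\rho=h$ such that the function $S$ equal to $(-1)^{j-1}a_j$ on $(x_{j-1},x_j)$ is orthogonal to $\mathcal U$. The feasible set has three properties.

- *It is nonempty.* For any nodes, the $\rho-1$ linear conditions on the $\rho$ heights have a nonzero solution. By the first paragraph, its entries are nonzero and alternate in sign.
- *It is open.* For a basis $(u_l)$ of $\mathcal U$, the Jacobian of the conditions in $x_1,\dots,x_{\rho-1}$ has entries $(-1)^{j-1}(a_j+a_{j+1})u_l(x_j)$. It is nonsingular by the hypothesis on zeros, so the implicit function theorem applies.
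- *It is closed in $(0,\infty)^\rho$.* Given a convergent sequence of feasible vectors, pass to a subsequence along which the nodes converge. The limiting step function is nonzero and orthogonal to $\mathcal U$. It has $\rho-1$ sign changes, so no interval has collapsed.

Hence every $a$ is feasible. Choose integers $a_j\ge\lfloor N/\rho\rfloor\ge N/(2\rho)$ with sum $N$, and extend $S$ by zero. It has $K$ upward and $K$ downward jumps of integer size, and each group totals $N$.

Let $\theta$ list the locations of the upward jumps and $\theta'$ those of the downward jumps, with the jump sizes as multiplicities. Then $S/N$ is the difference of their distribution functions. Integration by parts gives the equalities, and the distance is $\int|S|/N\ge h/\rho$. ∎

For $\theta\in[-1,1]^N$, let $\mathsf B_\theta$ be the law of the number of plus signs among $N$ independent signs with means $\theta_i$. Fix $h_0=1/20$. The next proof starts from the symmetric-polynomial expansion used by Roos [2000] and Han and Niles-Weed [2024].

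**Lemma 2.6 (Information in one period).** *Let $r\ge2$ and $\theta,\theta'\in[-h_0,h_0]^N$ with $\sum_i\theta_i=0$. Put $d_l=\frac1N\sum_i(\theta_i^l-\theta_i'^l)$. Suppose $d_l=0$ for $l<r$ and $|d_l|\le\Lambda h_0^l$ for $l\ge r$. Then*

$$\mathrm{KL}(\mathsf B_\theta\,\|\,\mathsf B_{\theta'})\le\Lambda^2N^2(r/N)^r .$$

*Proof.* Let $x$ be uniform on $\{\pm1\}^N$, and let $e_j$ be the $j$-th elementary symmetric polynomial. The likelihood ratio $L_\theta=\mathsf B_\theta/\mathsf B_0$ is the average of $\prod_i(1+\theta_ix_i)$ over permutations of $x$. Thus

$$L_\theta(x)=\sum_{j=0}^N\binom Nj^{-1}e_j(\theta)\,e_j(x).$$

Bounding KL by $\chi^2$ and applying Cauchy-Schwarz,

$$\mathrm{KL}\le\mathbb E\frac{(L_\theta-L_{\theta'})^2}{L_{\theta'}}\le\|L_\theta-L_{\theta'}\|_4^2\;\|1/L_{\theta'}\|_2. \tag{2.2}$$

*The first factor.* The inequality of Bonami [1970] states that $\|u\|_4^2\le\sum_S3^{|S|}\hat u(S)^2$ for functions on the cube. It gives

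$$\|L_\theta-L_{\theta'}\|_4^2\le\sum_{j=1}^N3^j\binom Nj^{-1}\big(e_j(\theta)-e_j(\theta')\big)^2 .$$

Let $G_\theta(z)=\prod_i(1+z\theta_i)=\sum_je_j(\theta)z^j$. Both $\theta$ and $\theta'$ sum to zero. So for $h_0|z|\le1/2$, the power series of the logarithm gives

$$|\log G_\theta|,\ |\log G_{\theta'}|\le Nh_0^2|z|^2,\qquad|\log G_\theta-\log G_{\theta'}|\le N\Lambda(h_0|z|)^r. \tag{2.3}$$

On the circle $|z|=\sqrt{j/N}/(2h_0)$, it follows that $|G_\theta-G_{\theta'}|\le e^{j/4}N\Lambda\,(j/(4N))^{r/2}$. Apply Cauchy's estimate to the $j$-th coefficient, and use $\binom Nj\ge(N/j)^j$ and $j^r\le r^re^j$. The result is

$$\|L_\theta-L_{\theta'}\|_4^2\le\Lambda^2N^2\Big(\frac r{4N}\Big)^r\sum_{j\ge1}\big(12e^{3/2}h_0^2\big)^j\le\frac12\Lambda^2N^2\Big(\frac rN\Big)^r .$$

*The second factor.* Suppose $x$ has $k$ plus signs, and let $\bar x=2k/N-1$. Choose $t\in[-1,1]$ with

$$\bar x=\frac1N\sum_i\frac{\theta_i'+t}{1+t\theta'_i}=t\left(1-\frac{1-t^2}N\sum_i\frac{\theta_i'^2}{1+t\theta_i'}\right).$$

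The second expression shows that $|t|\le2|\bar x|$. We claim that $L_{\theta'}(x)\ge G_{\theta'}(t)$. For $k\in\{0,N\}$ this holds with equality.

For $0<k<N$, reweight the signs by $\prod_i(1+tx_i)$. They remain independent, and the number of plus signs now has mean $k$. Hoeffding [1956, Theorem 5] proved that a sum of $N$ independent Bernoulli variables with integer mean $k$ equals $k$ at least as often as a $\mathrm{Bin}(N,k/N)$ variable does. The latter probability is in turn at least the corresponding one for $\mathrm{Bin}(N,(1+t)/2)$. Thus

$$\frac{\mathsf B_{\theta'}(k)(1+t)^k(1-t)^{N-k}}{G_{\theta'}(t)}\ge\mathsf B_0(k)(1+t)^k(1-t)^{N-k},$$

which is the claim.

By (2.3), $L_{\theta'}(x)\ge\exp(-N\bar x^2/100)$. The standard bound $\mathbb Ee^{\lambda N\bar x^2}\le(1-2\lambda)^{-1/2}$ with $\lambda=1/50$ gives $\|1/L_{\theta'}\|_2\le2$. Substitute both bounds into (2.2). ∎

We will also use the following consequence of the Bretagnolle-Huber inequality and the chain rule [Tsybakov, 2009, Chapter 2]. If every available menu gives divergence at most $D$ between two populations, then telling them apart with both error probabilities at most $\delta$ requires

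$$T\ge D^{-1}\log\frac1{4\delta}. \tag{2.4}$$

This holds even when the learner selects among the menus adaptively.

## 2.3 Polynomial Learnability

### 2.3.1 The Algorithm

**Algorithm 1: Learning from counts on one menu**

*Input:* the counts, and accuracies $\eta,\xi\in(0,1]$.

1. Compute $\hat A$ to accuracy $\eta$ by Lemma 2.1. Compute $F,B\in\mathbb R^{M\times n}$ by Lemma 2.4.
2. Let $\Omega=\{0,\frac1{n\rho},\frac2{n\rho},\dots,\frac1n\}^n$. On fresh periods, use Lemma 2.2 to estimate $\int\langle F\omega,q\rangle^ld\mu$ within $\xi$, for all $\omega\in\Omega$ and $l\le\rho$.
3. Search the distributions on $[-1,1]^n$ with at most $K$ atoms whose coordinates and weights lie on a grid of mesh $c\xi$. Select the one, $\hat\nu$, whose moments $\int\langle\omega,x\rangle^ld\hat\nu$ are closest to the estimates in the maximum norm.
4. Move each atom $x$ of $\hat\nu$ to a probability vector nearest to $Bx$ in $\ell_1$.

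*Output:* the resulting mixture $\hat\mu$.

**Proposition 2.2 (Accuracy).** *If the estimates in steps 1 and 2 have the stated accuracy, then $W(\hat\mu,\mu)\le C(\sqrt\eta+\xi^{1/\rho})$.*

*Proof.* Let $\nu$ be the law of $F^\top q$ under $\mu$. Rounding $\nu$ to the grid changes each tested moment by at most $\xi$. Hence the tested moments of $\nu$ and $\hat\nu$ differ by at most $3\xi$. Each difference is a polynomial in $\omega$ of degree at most $\rho$. By interpolation from $\Omega$, it is at most $C\xi$ in absolute value whenever $\|\omega\|_1\le1$.

Some such $\omega$ satisfies $|\langle\omega,x-x'\rangle|\ge c\|x-x'\|_1$ for all atoms $x,x'$ of $\nu$ and $\hat\nu$. Indeed, there are fewer than $2K^2$ pairs, and for small $c$ a uniform point of $[-1/n,1/n]^n$ fails for a given pair with probability below $1/(2K^2)$.

So $W(\nu,\hat\nu)$ is at most $C$ times the distance between the projections along $\omega$. Kantorovich duality and Lemma 2.3(b) bound the latter by $C\xi^{1/\rho}$.

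By Lemma 2.4, the image of $\hat\nu$ under $B$ is then within $C(\sqrt\eta+\xi^{1/\rho})$ of $\mu$. Step 4 at most doubles the distance from an atom to any probability vector. ∎

### 2.3.2 Lower Bounds

The first lower bound holds even when many menus are available.

**Proposition 2.3 (Dependence on the population size).** *Fix any list of $J\le M/2$ menus that includes the base menu, and let the learner choose among them adaptively. If $\epsilon\le1/(200\rho)$, then learning all populations with at most $K$ types requires*

$$T\ge\frac{\log(1/(4\delta))}{4N^2}\left(\frac{N}{\rho\,(200\rho\epsilon)^2}\right)^{\rho}.$$

*Proof.* Let $d$ be a vertex of the polytope

$$\{d\in[-1,1]^M:\langle w,d\rangle=0\text{ for every listed menu }w\}.$$

At least $M-J\ge M/2$ of its coordinates are $\pm1$. For a scalar $s\in[-1,1]$, define $q(s)=(\mathbf 1+sd)/M$. Then $\|q(s)-q(s')\|_1\ge|s-s'|/2$. Under every listed menu,

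$$q(s)^w=\frac{1+s}2\,q(1)^w+\frac{1-s}2\,q(-1)^w .$$

So the counts of the population $(q(\theta_i))_i$ can be generated from one draw of $\mathsf B_\theta$, by a procedure that does not depend on $\theta$. Such a procedure cannot increase divergence.

Apply Lemma 2.5 to the polynomials of degree at most $\rho-2$, with $h=5\rho\epsilon$. Subtract the common mean from $\theta$ and $\theta'$. Their entries then lie in $[-2h,2h]\subseteq[-h_0,h_0]$, and their moments agree below order $\rho$. The two resulting populations are at distance at least $h/(2\rho)>2\epsilon$, so a successful learner distinguishes them. Lemma 2.6 applies with $r=\rho$ and $\Lambda=2(40h)^\rho$. Now use (2.4). ∎

At accuracy $\epsilon=1/(200\rho)$, this bound is exponential in $K$ whenever $N\ge2\rho$. Hu [2022] conjectured exponential dependence on $K$ for slate data. Proposition 2.3 proves it for the present data model.

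**Proposition 2.4 (Dependence on the number of items).** *If $M$ is larger and $\epsilon$ smaller than suitable absolute constants, then $T^*=\Omega(M/\epsilon^4)$.*

*Proof.* Let $m=\lfloor M/2\rfloor$. By random choice and Hoeffding's inequality, there are $e^{\Omega(M)}$ vectors $\sigma\in\{\pm1\}^m$, any two of which agree in at least $m/4$ places and disagree in at least $m/4$ places. Put $d_\sigma=(\sigma,-\sigma)$, with a zero appended if $M$ is odd.

Let $h=13\epsilon$. Let $\theta$ have $\lfloor N/2\rfloor$ entries equal to $h$, and let the others equal the number in $[-h,-h/2]$ that makes the sum zero. Consider the two-type populations $p_i=(\mathbf 1+\theta_id_\sigma)/M$. Types belonging to different $\sigma$ are at distance at least $hm/(2M)\ge h/6>2\epsilon$.

Compare each population with the one in which everyone chooses uniformly. By the simulation in the preceding proof and Lemma 2.6, with $\theta'=0$, $r=2$ and $\Lambda=(h/h_0)^2$, the divergence is $O(\epsilon^4)$ per period. Fano's inequality gives $T\epsilon^4=\Omega(M)$. ∎

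### 2.3.3 Main Result

**Theorem 2.1 (Main result).** *For every $K\ge2$ there are $c,C>0$ such that, under Assumption 1.1, for all $M\ge2$, $N\ge2K-1$, $0<\epsilon\le c$ and $0<\delta\le1/8$,*

$$c\le\frac{T^*}{M\epsilon^{-4}+N^{2K-3}\,\epsilon^{-(4K-2)}\log(1/\delta)}\le C .$$

*Algorithm 1 attains the upper bound and outputs a mixture of at most $K$ types. For fixed $K$, its running time is polynomial in $M$, $N$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Run Algorithm 1 with $\eta=c\epsilon^2$ and $\xi=c\epsilon^\rho$, giving each estimation step failure probability $c\delta$. Proposition 2.2 bounds the error by $\epsilon$. The number of periods is at most

$$C\,\frac{M+\log(1/\delta)}{\epsilon^4}+C\,\frac{N^{\rho-2}\log(1/\delta)}{\epsilon^{2\rho}},$$

which has the stated order. The grid has at most $C\xi^{-K(K+1)}$ candidates, and all other steps take polynomial time.

For the lower bound, combine Proposition 2.3 with $J=1$ and Proposition 2.4. When $M$ is too small for Proposition 2.4, the second term dominates up to a constant. ∎

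# Chapter 3. Learning from Several Menus

The factor $N^{2K-3}$ makes one menu impractical in a large market. By Proposition 2.3, a short fixed list of menus does not improve the worst case when there are many items. This chapter treats two settings in which extra menus do help.

## 3.1 Problem Formulation

### 3.1.1 One Product at Several Prices

Let $M=2$, with one product and an outside option. Describe a type by $\theta\in[-1,1]$, where $(1+\theta)/2$ is its purchase probability on the base menu. We regard $\mu$ as a distribution of $\theta$, and the cost in $W$ becomes $|\theta-\theta'|$.

With a known common price coefficient, a price is a menu $(1+t,1-t)$ for some known $t\in(-1,1)$. It changes $\theta$ to

$$\psi_t(\theta)=\frac{\theta+t}{1+t\theta}.$$

The learner may choose adaptively among $J$ given distinct prices $t_1,\dots,t_J$.

### 3.1.2 One Change among Many Products

Now let $M$ be arbitrary. Besides the base menu, the learner observes a second one in which only item $M$ has changed. That item may be withdrawn, or its utility may move by unknown, type-specific amounts.

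Let $u_k$ consist of the first $M-1$ coordinates of $q_k$. By the logit formula, the change turns $u_k$ into $\lambda_ku_k$ for some unknown scalar $\lambda_k\ge0$.

**Assumption 3.1.** There are $K$ types. For known $\kappa,\gamma\in(0,1]$, the $K$-th largest eigenvalue of $\sum_k\alpha_ku_ku_k^\top$ is at least $\kappa$, and $|\lambda_k^2-\lambda_l^2|\ge\gamma$ for $k\ne l$.

## 3.2 The Two-Menu Algorithm

The algorithm uses simultaneous diagonalization [Leurgans et al., 1993, Anandkumar et al., 2012]. That method ordinarily needs third moments, which here would cost order $N$ periods. The logit structure lets second moments from two menus take their place.

**Algorithm 2: Learning from counts on two menus**

1. By Lemma 2.1, estimate $g$ and $A$ on the base menu, and the second-moment matrix $A'$ on the second menu. Discard the coordinate of item $M$.
2. Let $\hat K$ be the number of eigenvalues of $\hat A$ above $\kappa/2$. Let the columns of $V$ be the corresponding unit eigenvectors, each divided by the square root of its eigenvalue.
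3. Compute orthonormal eigenvectors $o_1,\dots,o_{\hat K}$ of $V^\top\hat A'V$, and set $f_k=Vo_k$.
4. Set $\hat\alpha_k=\langle f_k,\hat g\rangle^2$ and $\hat u_k=\hat Af_k/\langle f_k,\hat g\rangle$.

*Output:* the weights $\hat\alpha_k$ and the vectors $\hat q_k=(\hat u_k,\,1-\langle\mathbf 1,\hat u_k\rangle)$.

## 3.3 Theory

We state the two results and then prove them in turn.

**Theorem 3.1 (Prices against periods).** *In the setting of Section 3.1.1, fix $K\ge2$ and $1\le J\le2K-2$ prices, and put $r=\lceil(2K-1)/J\rceil$. Let $N\ge2K-1$ and $0<\delta\le1/8$, and let $\epsilon$ be sufficiently small. Over populations with at most $K$ types, the optimal number of periods for confidence $1-\delta$ is*

*(a) $\Theta\big(N^{r-2}\epsilon^{-(4K-2)}\log(1/\delta)\big)$ for learning $\mu$ within $\epsilon$ in $W$;*

*(b) $\Theta\big(N^{r-2}\epsilon^{-2}\log(1/\delta)\big)$ for estimating within $\epsilon$ the expected market share at a given new price $t_*\notin\{t_1,\dots,t_J\}$.*

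*The constants, including the threshold on $\epsilon$, depend only on $K$ and the prices.*

Thus $K$ prices are necessary and sufficient for the number of periods to stay bounded as the market grows. The proof also shows that exact expected shares at $2K-2$ prices do not identify the population.

**Theorem 3.2 (Two menus).** *Under Assumptions 1.1 and 3.1, let $0<\epsilon\le1$. Given*

$$O\left(\frac{M\,(M+\log(1/\delta))}{\kappa^5\gamma^2\epsilon^2}\right)$$

*periods on each menu, with probability at least $1-\delta$ Algorithm 2 returns $\hat K=K$ and, after relabeling, $|\hat\alpha_k-\alpha_k|\le\epsilon$ and $\|\hat q_k-q_k\|_1\le\epsilon$ for every $k$. The constant is absolute, and the running time is polynomial in $M$ and the number of periods.*

### 3.3.1 Proof of Theorem 3.1

Constants may now depend on the prices. For positive integers $s_1,\dots,s_J$ with sum $s$, put $Q(\theta)=\prod_a(1+t_a\theta)^{s_a}$. Then

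$$\operatorname{span}\{1,\ \psi_{t_a}^l:\ a\le J,\ 1\le l\le s_a\}=\{P/Q:\ P\text{ a polynomial},\ \deg P\le s\}. \tag{3.1}$$

Indeed, the left side is contained in the right. Its $s+1$ generators are independent, because $\psi_{t_a}^l$ has a single pole, of order $l$, at $-1/t_a$ (at infinity if $t_a=0$). Note also that $Q$ is bounded away from zero on $[-1,1]$.

*Upper bounds.* At each price, apply Lemma 2.2 with $f=(1,-1)$. This estimates all $\int\psi_{t_a}^ld\mu$, $l\le r$, within $\xi$, from $CN^{r-2}\xi^{-2}\log(1/\delta)$ periods. A grid search as in Algorithm 1 finds $\hat\mu$ with at most $K$ atoms whose integrals are within $3\xi$ of those of $\mu$.

Take $s_a=r$ in (3.1), so that $s\ge\rho$. The signed measure $\sigma=(\mu-\hat\mu)/Q$ has $\|\sigma\|\le C$, and its moments of order at most $\rho$ are bounded by $C\xi$. Apply Lemma 2.3(b) to $Q\psi$ for Lipschitz $\psi$, and Lemma 2.3(a) to $Q\psi_{t_*}$. This gives

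$$W(\mu,\hat\mu)\le C\xi^{1/\rho},\qquad\Big|\int\psi_{t_*}\,d(\mu-\hat\mu)\Big|\le C\xi .$$

Choose $\xi=c\epsilon^\rho$ for (a) and $\xi=c\epsilon$ for (b).

*A hard pair.* Since $J(r-1)\le\rho-1$ and $r\ge2$, we can choose new integers $s_a\ge r-1\ge1$ with sum $\rho-1$. Let $Q$ be the corresponding product and $\mathcal V$ the space (3.1). Let $\mathcal U$ consist of the derivatives of members of $\mathcal V$. It has dimension $\rho-1$.

A member of $\mathcal V$ is determined by its derivatives of order at most $\rho-1$ at zero. Hence $\|u\|=\max_{0\le l\le\rho-2}|u^{(l)}(0)|$ is a norm on $\mathcal U$. If $u$ has $\rho-1$ zeros in $[-h,h]$, then by Rolle's theorem each of these derivatives vanishes somewhere in that interval. This gives $\|u\|\le Ch\|u\|$, so $u=0$ when $h$ is small.

Lemma 2.5 now provides $K$-type populations $\mu,\mu'$ on $[-h,h]$ that agree on $\mathcal V$ and satisfy $W(\mu,\mu')\ge h/\rho$. In particular, they have the same expected share at all $J$ prices.

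*Its divergence.* Fix a price $t_a$. Let $m$ be the common mean of $\psi_{t_a}$ under $\mu$ and $\mu'$, and put

$$\chi(\theta)=\frac{\psi_{t_a}(\theta)-m}{1-|m|}.$$

Replacing a sign $x$ by a random sign with mean $m+(1-|m|)x$ turns a sign with mean $\chi(\theta)$ into one with mean $\psi_{t_a}(\theta)$. This replacement can be carried out on counts. It therefore suffices to apply Lemma 2.6 to the values $\chi(\theta_i)$ and $\chi(\theta_i')$. These sum to zero, and their moments agree below order $r$.

There is a constant $h_1>0$ such that, for all $h\le h_1/2$, the function $\chi$ is analytic with $|\chi|\le h_0$ on the complex disc of radius $h_1$. The measure $\sigma=(\mu-\mu')/Q$ annihilates polynomials of degree below $\rho$. Subtract from $Q\chi^l$ its Taylor polynomial of degree $\rho-1$, and bound the remainder on $[-h,h]$ by Cauchy's estimate. For every $l$, this yields

$$\Big|\int\chi^l\,d(\mu-\mu')\Big|=\Big|\int Q\chi^l\,d\sigma\Big|\le Ch^\rho h_0^l .$$

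By Lemma 2.6, the divergence at each price is at most $Ch^{2\rho}N^{2-r}$. By (2.4), distinguishing the pair requires

$$T\ge c\,N^{r-2}h^{-2\rho}\log(1/\delta). \tag{3.2}$$

Taking $h=3\rho\epsilon$ proves the lower bound in (a).

*The new price.* Let $\Delta=|\int\psi_{t_*}d(\mu-\mu')|$ and $Q_*=(1+t_*\theta)Q$. By (3.1) with one more price, $\mathcal V$ and $\psi_{t_*}$ span $\{P/Q_*:\deg P\le\rho\}$. So the moments of $(\mu-\mu')/Q_*$ of order at most $\rho$ are bounded by $C\Delta$.

Lemma 2.3(b) gives $h/\rho\le W(\mu,\mu')\le C\Delta^{1/\rho}$, that is, $\Delta\ge ch^\rho$. The two expected shares at $t_*$ differ by $\Delta/2$. Choose $h^\rho=C\epsilon$ so that this difference exceeds $2\epsilon$. Then (3.2) proves the lower bound in (b). ∎

### 3.3.2 Proof of Theorem 3.2

Here norms are Euclidean or spectral, constants are absolute, and all objects are restricted to the first $M-1$ items. Let $U$ have columns $\sqrt{\alpha_k}\,u_k$, and let $D=\operatorname{diag}(\lambda_k^2)$. Then

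$$A=UU^\top,\qquad A'=UDU^\top,\qquad g=U(\sqrt{\alpha_1},\dots,\sqrt{\alpha_K})^\top,\qquad\|U\|\le1 .$$

Assumption 3.1 gives $\alpha_k\|u_k\|^2\ge\kappa$. Since $\|u_k\|\le1$ and $\lambda_k\|u_k\|\le1$, it follows that $\alpha_k\ge\kappa$ and $\|D\|\le1/\kappa$.

Suppose all three estimates in step 1 have error at most $\eta\le\kappa/4$. Weyl's inequality gives $\hat K=K$ and $\|V\|^2\le2/\kappa$. Since $V^\top\hat AV=I$, the square matrix $Z=V^\top U$ satisfies $\|ZZ^\top-I\|\le2\eta/\kappa$. Its orthogonal polar factor $R$ therefore satisfies $\|Z-R\|\le2\eta/\kappa$. Hence

$$\|V^\top\hat A'V-RDR^\top\|=O(\eta/\kappa^2).$$

We use the Davis-Kahan theorem in the form of Yu et al. [2015]: a symmetric perturbation $E$ moves a unit eigenvector with eigenvalue gap $\gamma$ by at most $2^{3/2}\|E\|/\gamma$, up to sign. Put $\zeta=\eta/(\kappa^2\gamma)$. After relabeling, $o_k$ is within $O(\zeta)$ of the $k$-th column of $R$, up to a sign that does not affect the output.

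Thus $U^\top f_k=Z^\top o_k$ is within $O(\zeta)$ of the $k$-th coordinate vector. Also $\eta\|f_k\|=O(\zeta)$. Therefore

$$\langle f_k,\hat g\rangle=\sqrt{\alpha_k}+O(\zeta),\qquad\hat Af_k=\sqrt{\alpha_k}\,u_k+O(\zeta).$$

Take $\eta$ to be a small multiple of $\kappa^{5/2}\gamma\epsilon/\sqrt M$. Then $|\hat\alpha_k-\alpha_k|=O(\zeta)$ and $\|\hat q_k-q_k\|_1\le2\sqrt M\,\|\hat u_k-u_k\|=O(\zeta\sqrt{M/\kappa})$ are both at most $\epsilon$. Lemma 2.1 gives the number of periods. ∎

**Additional discussion.** The second menu is necessary even for well-conditioned populations. Let $N$ be a multiple of 3. Let a third of the entries of $\theta$ equal $-h_0$ and the rest $h_0/2$, and let $\theta'=-\theta$. Consider the population $p_i=(1+\theta_i,\,1,\,1-\theta_i)/3$ and its counterpart for $\theta'$.

If item 3 is withdrawn, both satisfy Assumption 3.1 with absolute $\kappa$ and $\gamma$. A bounded number of periods on two menus then distinguishes them. On the base menu alone, Lemma 2.6 with $r=3$ and $\Lambda=2$ bounds their divergence by $108/N$, so $\Omega(N)$ periods are required.

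# Chapter 4. Conclusion

## 4.1 Summary

For a fixed population with independent choices, market shares on one menu identify an MMNL model. Theorem 2.1 gives the optimal number of periods up to a factor depending only on $K$. Theorems 3.1 and 3.2 give conditions under which a few menu changes reduce or remove the dependence on the population size.

We have not determined the best constants as functions of $K$, or the worst-case rate for $M>2$ items with more than $M/2$ menus. Common demand shocks lie outside our model. The identifiability question in Hu [2022, Section 2.1.1] concerns expected shares on all slates, and is a different question from the one settled here.

## 4.2 Use Cases

- **Substitution without price variation.** Add $v_j$ to everyone's utility for item $j$. Differentiating the logit formula shows that the Jacobian of the expected shares at $v=0$ is $\operatorname{diag}(g)-A$. By (2.1), this equals $\operatorname{Cov}(Y)/N$. It is a fluctuation-response relation of the kind studied for Slutsky matrices by Garnier-Brun et al. [2023]. By Lemma 2.1, the whole matrix can be estimated within $\epsilon$ in $\|\cdot\|_\square$ from $O((M+\log(1/\delta))/\epsilon^2)$ periods on one menu, for any population size and any number of types.

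- **Planning price experiments.** Predicting demand after a finite price change is harder. In the one-product setting, Theorem 3.1(b) gives the cost. With three types, the number of periods grows like $N^3$ with one price and like $N$ with two prices. With three prices it does not grow with $N$.
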